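# Entropy of convex classes in random norms and learning theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds for learning under an unknown distribution usually rest on empirical, uniform or bracketing entropy, because ordinary metric entropy is in general too weak. We show that ordinary entropy controls all three for a convex class with entropy numbers $O(n^{-r})$, $r>1$. The main result is a Jensen-type inequality: if a convex set has such entropy numbers in the mean of an arbitrary random seminorm, then its expected entropy numbers in the random seminorm are also $O(n^{-r})$. A standard separability condition is assumed throughout.

For convex classes we also obtain the uniform law of large numbers from $\sum\epsilon_n(L_1)<\infty$. We obtain the uniform central limit theorem from $\sum\epsilon_n(L_2)<\infty$ or, for uniformly bounded classes, from $\sum(\epsilon_n(L_1)/n)^{1/2}<\infty$. Each condition is optimal among regular sequences. As an application, for $r>1$ we bound the excess error of empirical risk minimization with any bounded Lipschitz loss in terms of ordinary entropy and a variance condition.

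## 1. Introduction. Setting. Known results

Let $\rho$ be a probability measure on $Z=X\times Y$, $Y\subset\mathbb R$, with marginal $\rho_X$. Let $\mathbf z=(z_1,\dots,z_m)$, $z_i=(x_i,y_i)$, be an independent sample from $\rho$. The error and the empirical error of a function $f$ are
$$\mathcal E(f):=\int_Z(f(x)-y)^2d\rho,\qquad \mathcal E_{\mathbf z}(f):=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2.$$
In the projection learning problem we fix a class $W$ and seek $f_{\mathbf z}\in W$ whose error is close to that of a minimizer $f_W$ of $\mathcal E$ over $W$.

For a seminorm $p$, the entropy number $\epsilon_n(W,p)$ is the infimum of those $\epsilon$ for which $2^n$ balls of radius $\epsilon$, centered in $W$, cover $W$. Our starting point is a theorem of Temlyakov.

**Theorem 1.1 [T, Theorem 2.5].** *Let $W$ be a convex compact subset of the ball of radius $D$ in $L_1(\rho_X)$. Suppose that $|f(x)-y|\le M$ a.e. for $f\in W$, and that $\epsilon_n(W,L_1(\rho_X))\le Dn^{-r}$ for $n\ge1$. Then for $m\ge60(M/D)^2$ some estimator satisfies*
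$$\rho^m\{\mathcal E(f_{\mathbf z})-\mathcal E(f_W)\ge\eta\}\le e^{-c(M)m\eta},\qquad \eta\ge C(M,D,r)m^{-\frac r{1+r}}.\tag{1.1}$$

This estimator minimizes $\mathcal E_{\mathbf z}$ over a net of $W$ in $L_1(\rho_X)$, so it uses the unknown marginal. There is a general reason for that. Entropy in $L_1(\rho_X)$ governs learning with a known marginal [BI], but a bound on this entropy does not imply learnability when the marginal is unknown [DKRZ].

The theory of empirical processes therefore works with three stronger quantities: entropy for the empirical measure, entropy uniformly over all measures, and entropy with bracketing (see [GZ], [D], [VW]). So do the standard risk bounds, for instance [MN] and [RST]. The closest result we know that starts from the population measure alone is due to Steinwart [St]. For the unit ball of a reproducing kernel Hilbert space, he bounds the expected empirical $L_2$ entropy through the eigenvalues of the integral operator. Related comparisons for sampling recovery are surveyed in [KU].

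We show that convexity alone permits such a comparison, in every norm.

We say that $W$ is *separable* for a family of seminorms $p_\omega$ if it has a countable subset $W_*$ with the following property: for each $f\in W$ there are $f_k\in W_*$ such that $p_\omega(f-f_k)\to0$ for all $\omega$. **All function classes below consist of measurable functions and are separable for $p_x(f)=|f(x)|$.** This is automatic for subsets of $\mathcal C(X)$ when $X$ is a compact metric space.

Define
$$\sigma_n(W,p):=\Big(\sum_{j=0}^\infty\big(2^j\epsilon_{2^jn}(W,p)\big)^{1/2}\Big)^2,\qquad n\ge1.$$
Directly from the definition,
$$\epsilon_n\le\sigma_n,\qquad \sigma_{2^Jn}\le2^{-J}\sigma_n.\tag{1.2}$$
If $\epsilon_k\le Dk^{-r}$ for all $k\ge1$ and $r>1$, then $\sigma_n\le C(r)Dn^{-r}$.

**Theorem 1.2.** *Let $W$ be a convex subset of a real linear space. Let $p_\omega$ be a random seminorm on that space, for which $W$ is separable. Let $1\le q<\infty$ and suppose that $\|f\|:=(Ep_\omega(f)^q)^{1/q}$ is finite on $W$. Then*
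$$\big(E\,\epsilon_{3n}(W,p_\omega)^q\big)^{1/q}\le20\,\sigma_n(W,\|\cdot\|),\qquad n\ge1.$$

The theorem requires no independence, boundedness or moment equivalence. Let $\mu$ be a probability measure on $X$ and $\mu_m$ the empirical measure of $m$ points, each distributed according to $\mu$. For a convex class and $r>1$ we obtain
$$\epsilon_n(W,L_q(\mu))\ll n^{-r}\quad\Longrightarrow\quad \sup_mE\,\epsilon_n(W,L_q(\mu_m))\ll n^{-r}.$$

Entropy in one space $L_1(\mu)$ also controls, through a weight, the entropy for all measures and all finite exponents.

**Theorem 1.3.** *Let $W\subset L_1(\mu)$ be convex, $n\geq1$, and $\sigma_n:=\sigma_n(W,L_1(\mu))<\infty$. There is a measurable $w_n:X\to[0,\infty]$ with $\int w_nd\mu\le C\sigma_n$ such that, for every measure $\nu$ on $X$ and every $1\le q<\infty$,*
$$\epsilon_{3n}(W,L_q(\nu))\le q\,\|w_n\|_{L_q(\nu)}.$$

A bracket is a set $\{f:l\le f\le u\}$, and its width is $\int(u-l)d\mu$. Let $\epsilon_n^{[\,]}(W,\mu)$ be the infimum of those $\epsilon$ for which $2^n$ brackets of width at most $\epsilon$ cover $W$.

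**Theorem 1.4.** *Let $W\subset L_1(\mu)$ be convex and $\epsilon_n(W,L_1(\mu))\le Dn^{-r}$ for $n\geq1$, where $r>1$. Then*
$$\epsilon_n^{[\,]}(W,\mu)\le C(r)Dn^{1/2-r},\qquad n\ge n_0(r).$$

From now on the sample points are independent, and $\mu f$ denotes $\int fd\mu$. A class is *Glivenko–Cantelli* if $\sup_W|(\mu_m-\mu)f|\to0$ almost surely. It is *Donsker* if $\sqrt m(\mu_m-\mu)$ converges in law in $\ell_\infty(W)$ to a tight Gaussian process.

**Theorem 1.5.** *Let $W\subset L_1(\mu)$ be convex.*

*(a) If $\sum_n\epsilon_n(W,L_1(\mu))<\infty$, then $W$ is Glivenko–Cantelli.*

*(b) If $W$ is uniformly bounded and $\sum_n(\epsilon_n(W,L_1(\mu))/n)^{1/2}<\infty$, then $W$ is Donsker.*

*(c) If $W\subset L_2(\mu)$ and $\sum_n\epsilon_n(W,L_2(\mu))<\infty$, then $W$ is Donsker.*

The condition in (b) is Dudley's $L_1$ bracketing condition [D, Ch. 7] with balls in place of brackets. For $\epsilon_n\ll n^{-r}$ it holds whenever $r>1$. An argument through Theorem 1.4 would need $r>3/2$.

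We return to learning and allow a general loss. Let $(Z,\rho)$ be any probability space. Let $W$ be a convex set, separable for seminorms $p_z$, with $\|f\|:=\int p_z(f)d\rho$ finite on $W$. Let the loss $\ell(f,z)$ be integrable in $z$ and satisfy
$$|\ell(f,z)-\ell(g,z)|\le\min\{M,\,p_z(f-g)\},\qquad f,g\in W.\tag{1.3}$$
Put $\mathcal E(f):=\rho\,\ell(f,\cdot)$ and $\mathcal E_{\mathbf z}(f):=\rho_m\ell(f,\cdot)$. We assume that $f_W$ exists and that, for some $B>0$ and $\beta\in[0,1]$,
$$\rho\big(\ell(f,\cdot)-\ell(f_W,\cdot)\big)^2\le B\big(\mathcal E(f)-\mathcal E(f_W)\big)^\beta,\qquad f\in W.\tag{1.4}$$
This always holds with $\beta=0$ and $B=M^2$.

**Theorem 1.6.** *Assume (1.3), (1.4) and $\epsilon_n(W,\|\cdot\|)\le Dn^{-r}$ for $n\geq1$, where $r>1$. Then every minimizer $f_{\mathbf z}$ of $\mathcal E_{\mathbf z}$ over $W$ satisfies*
$$\rho^m\{\mathcal E(f_{\mathbf z})-\mathcal E(f_W)\ge\eta\}\le e^{-cm\eta^{2-\beta}},\qquad\eta\ge C_0m^{-\frac r{(2-\beta)r+\beta}},$$
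*where $c=c(M,B,\beta)$ and $C_0=C_0(M,B,\beta,D,r)$.*

For the square loss, under the assumptions of Theorem 1.1, take $p_z(f)=2M|f(x)|$. Then (1.3) holds with $M^2$ in place of $M$. Condition (1.4) holds with $\beta=1$ and $B=4M^2$ by convexity ([CS]; see [T, Lemmas 2.1, 2.2]). Thus for $r>1$ least squares over $W$ itself satisfies (1.1), without knowledge of $\rho_X$, $r$ or $D$. Since $p_z$ is arbitrary, Theorem 1.6 also covers functions with values in a Banach space.

Call a positive sequence $(a_n)$ *regular* if $na_n$ is nonincreasing and $\inf_na_{2n}/a_n>0$.

**Theorem 1.7.** *In each of the following statements the class $W$ is convex.*

*(i) Let $\gamma\ge0$. For every large $n$ there are $W,\mu$ with $\epsilon_k(W,L_1(\mu))\le k^{-1}(\log(k+1))^{-\gamma}$ for all $k\geq1$ and*
$$E\,\epsilon_{3n}(W,L_1(\mu_{3n}))\ge c(\gamma)n^{-1}(\log n)^{2-\gamma}.$$

*(ii) For every $r>1$ there are $W,\mu$ with $\epsilon_n(W,L_1(\mu))\ll n^{-r}$ and $\epsilon_n^{[\,]}(W,\mu)\gg n^{1/2-r}$.*

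*(iii) If $(a_n)$ is regular and $\sum a_n=\infty$, there is a uniformly bounded class with $\epsilon_n(W,L_2(\mu))\le a_n$ that is neither Glivenko–Cantelli nor Donsker.*

*(iv) If $(a_n)$ is regular and $\sum(a_n/n)^{1/2}=\infty$, there is a uniformly bounded class with $\epsilon_n(W,L_1(\mu))\le a_n$ that is not Donsker.*

*(v) Let $(a_n)$ be as in (iii). For every $m$ there are a class $W$ bounded by $1$ and a finite family of measures $\rho$ with $y=\pm1$, zero minimal square error over $W$, and $\epsilon_n(W,L_1(\rho_X))\le Ca_n$, such that every estimator has $E\,\mathcal E(f_{\mathbf z})\ge1/2$ for some $\rho$ in the family. Here $C$ does not depend on $m$.*

For $\gamma>2$ the lower bound in (i) has the order of the upper bound in Theorem 1.2. So the square roots in the definition of $\sigma_n$ are needed, even for empirical measures. Parts (ii)–(iv) show that Theorems 1.4 and 1.5 are sharp. Part (v) with $a_n=1/n$ shows that for $r\le1$ the estimator in Theorem 1.1 must depend on the marginal.

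Let us describe the technique. The new step, Theorem 2.1, constructs a small convex body whose volume grows by a dimension-free factor when $W$ is added to it. Its proof iterates a covering lemma from the theory of Milman's reverse Brunn–Minkowski inequality [P, Ch. 7]. The idea of concealing translations by a convex set with noise at several scales comes from differential privacy, where it was developed for the Euclidean norm [HT], [BDKT]. Section 3 uses the Carl–Triebel eigenvalue argument [CT] and Pisier's regular ellipsoids. In Section 4 we stop a chaining argument at an intermediate scale, as Giné and Zinn do in [GZ]. Section 5 contains the examples.

We use two standard inequalities. Let $G$ be a countable class with $|g|\le M$ and $\rho g^2\le v$ for $g\in G$, and put $\Phi:=\sup_G|(\rho_m-\rho)g|$. If $\#G\le2^k$, $k\ge1$, Bernstein's inequality gives [VW, §2.2]
$$E\Phi\le C\big(\sqrt{kv/m}+kM/m\big).\tag{1.5}$$
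Without the cardinality restriction, Talagrand's inequality (see [Bo]) gives
$$\rho^m\{\Phi\ge2E\Phi+u\}\le\exp\big(-cm\min\{u^2/v,\,u/M\}\big),\qquad u>0.\tag{1.6}$$

Constants $C,c$ may change from line to line, and $a_n\ll b_n$ means $a_n\le Cb_n$. Passing to a subset at most doubles an entropy number, and $\epsilon_{2k}(W-W)\le2\epsilon_k(W)$. We exclude the trivial case in which $W$ has diameter zero. By convexity all its entropy numbers are then positive.

## 2. Entropy numbers in random seminorms

In Lemma 2.1 and Theorem 2.1, $L$ is a normed space of finite dimension $d$, with unit ball $U$ and Lebesgue measure $|\cdot|$. We write $V(A):=\log_2|A|$. Symmetric means symmetric about the origin.

**Lemma 2.1.** *Let $A$ be a symmetric convex body, and let $Q,K$ be compact convex sets with $\frac12(Q-Q)\subset K$. If $Q$ is a union of $2^k$ sets of diameter at most $2\delta$, then*
$$V(A+tQ)\le k+V\big(A+t(K\cap\delta U)\big),\qquad t>0.$$

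*Proof.* Passing to closed convex hulls, we may assume that the pieces $Q_i\subset Q$ are compact and convex. Then $\frac12(Q_i-Q_i)\subset K\cap\delta U$. The sets $A+tQ_i$ and $A-tQ_i$ have equal volume. The Brunn–Minkowski inequality therefore gives
$$|A+tQ_i|\le\big|A+\tfrac t2(Q_i-Q_i)\big|\le|A+t(K\cap\delta U)|.$$
Sum over $i$. □

**Theorem 2.1.** *Let $Q\subset L$ be compact and convex, and let $n\ge1$. Suppose that for each $j\ge0$ the set $Q$ is a union of $2^{2^jn}$ sets of diameter at most $2\delta_j$, where $\delta_j>0$ and*
$$S:=\sum_{j\ge0}(2^j\delta_j)^{1/2}<\infty.$$
*Then for every $\gamma>0$ there is a symmetric convex body $A$ such that*
$$A\subset(4S^2+\gamma)U,\qquad|A+Q|\le2^{2n}|A|.$$

*Proof.* Put
$$K:=\tfrac12(Q-Q),\qquad K_j:=K\cap\delta_jU,\qquad t_j:=4S(2^j/\delta_j)^{1/2}.$$
The numbers $t_j$ satisfy
$$\sum_{j\ge0}t_j\delta_j=4S^2,\qquad\sum_{j\ge0}\frac{2^{j+2}n}{t_j}=n.\tag{2.1}$$
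By the first identity the Minkowski sums
$$A_j:=\gamma U+\sum_{i\ge j}t_iK_i$$
converge to symmetric convex bodies contained in $(4S^2+\gamma)U$. We show that $A:=A_0$ works. Define
$$\Delta_j:=\sup_{s>0}\frac{V(A_j+sK_j)-V(A_j)}s.$$

The function $t\mapsto V(A_{j+1}+tK_j)$ is concave by the Brunn–Minkowski inequality. Its slope over $[t_j,t_j+s]$ is thus at most its slope over $[0,t_j]$. Since $A_j=A_{j+1}+t_jK_j$, this means
$$\Delta_j\le\frac{V(A_{j+1}+t_jK_j)-V(A_{j+1})}{t_j}.\tag{2.2}$$

The half-differences of the pieces of $Q$ at level $j+1$ cover $K$. Hence $K_j$ is a union of $2^{2^{j+2}n}$ sets of diameter at most $2\delta_{j+1}$. Lemma 2.1, applied with $K_j$ in place of $Q$, gives
$$V(A_{j+1}+t_jK_j)\le2^{j+2}n+V(A_{j+1}+t_jK_{j+1})\le2^{j+2}n+V(A_{j+1})+t_j\Delta_{j+1}.$$
Together with (2.2) this yields
$$\Delta_j\le2^{j+2}n/t_j+\Delta_{j+1}.\tag{2.3}$$

We have $K_j\subset(\delta_j/\gamma)A_j$, so $A_j+sK_j\subset(1+s\delta_j/\gamma)A_j$. Therefore $\Delta_j\le d\delta_j/(\gamma\ln2)$, which tends to zero as $j\to\infty$. Iterating (2.3) and using (2.1), we obtain $\Delta_0\le n$. One more application of Lemma 2.1 gives
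$$V(A_0+Q)\le n+V(A_0+K_0)\le2n+V(A_0).\qquad\square$$

It is convenient to use the packing version of the entropy numbers,
$$\varphi_k(W,p):=\sup_{f_0,\dots,f_{2^k}\in W}\ \min_{i\ne j}p(f_i-f_j).$$
A maximal separated set is a net, so $\epsilon_k\le\varphi_k$.

**Corollary 2.1.** *Let $W$ be convex with $\sigma_n:=\sigma_n(W,\|\cdot\|)<\infty$, and let $Q\subset W$ be a polytope. Let $L$ be the span of $Q$ modulo the vectors of zero seminorm. There is a symmetric convex body $A\subset L$, on which $\|\xi\|\le5\sigma_n$, such that every seminorm $p$ on $L$ satisfies*
$$\varphi_{3n}(Q,p)\le\frac4{|A|}\int_Ap(\xi)\,d\xi.\tag{2.4}$$
*The value $+\infty$ is allowed for $p$.*

*Proof.* Choose $\delta_j>\epsilon_{2^jn}(W,\|\cdot\|)$ and $\gamma>0$ with $4S^2+\gamma\le5\sigma_n$, and take $A$ from Theorem 2.1. Let $a$ be the average of $p$ over $A$; we may assume that it is finite. By Markov's inequality, the set $A':=\{\xi\in A:p(\xi)\le2a\}$ has volume at least $|A|/2$.

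If $N$ points $f_i\in Q$ have mutual $p$-distances greater than $4a$, then the sets $f_i+A'$ are disjoint subsets of $A+Q$. Hence $N\le2^{2n+1}\le2^{3n}$. □

*Proof of Theorem 1.2.* We may assume that $\sigma_n<\infty$. Enumerate $W_*=\{f_1,f_2,\dots\}$ and apply Corollary 2.1 to the convex hull of $f_1,\dots,f_N$.

The vectors in their span with $\|f\|=0$ form a finite-dimensional space. Almost surely $p_\omega$ vanishes on a basis of this space, so it defines a seminorm on $L$. By (2.4) and Minkowski's integral inequality,
$$\big(E\varphi_{3n}(\{f_1,\dots,f_N\},p_\omega)^q\big)^{1/q}\le\frac4{|A|}\int_A\|\xi\|\,d\xi\le20\sigma_n.$$
By separability, the packing numbers on the left increase to $\varphi_{3n}(W,p_\omega)$ as $N\to\infty$. Monotone convergence completes the proof. □

## 3. Envelopes, weights and brackets

We begin with a maximal inequality. It will reduce pointwise statements about $W$ to statements about polytopes.

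**Lemma 3.1.** *Let $K\subset L_1(\mu)$ be convex and symmetric, and let $F\subset K$ be countable. Then*
$$\int\sup_{f\in F}|f|\,d\mu\le4\sum_{k\ge1}\epsilon_k(K,L_1(\mu)).$$

*Proof.* By monotone convergence we may assume that $F=\{f_1,\dots,f_N\}$. Partition $X$ into sets $X_i$ on which $|f_i|$ is the largest, and put $s_i:=\mathbf 1_{X_i}\operatorname{sign}f_i$. The matrix $T:=(\int s_if_jd\mu)_{i,j}$ has trace $\int\max_i|f_i|d\mu$.

Let $U$ be the unit ball of $\ell_1^N$. The map $f\mapsto(\int s_ifd\mu)_i$ is a contraction from $L_1(\mu)$ to $\ell_1^N$, and $K$ contains the absolutely convex hull of $F$. So for any $\epsilon>\epsilon_k(K,L_1(\mu))$ the set $TU$ is covered by $2^k$ translates of $\epsilon U$.

Order the eigenvalues $\lambda_k$ of $T$ by decreasing modulus, keeping conjugate pairs adjacent. The real Schur form provides an invariant subspace $H$ of dimension $k'\in\{k,k+1\}$ with $|\det(T|_H)|\ge|\lambda_k|^{k'}$. The set $T(U\cap H)$ is covered by $2^k$ translates of $2\epsilon(U\cap H)$. Comparing volumes in $H$ gives $|\lambda_k|^{k'}\le2^k(2\epsilon)^{k'}$, and so $|\lambda_k|\le4\epsilon$. It remains to use $\operatorname{tr}T\le\sum_k|\lambda_k|$. □

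**Lemma 3.2.** *Let $W\subset L_1(\mu)$ be convex and $\sum_k\epsilon_k(W,L_1(\mu))<\infty$. For every $\eta>0$ there are $f_1,\dots,f_N\in W$ and $h:X\to[0,\infty]$ with $\int hd\mu\le\eta$, such that each $f\in W$ satisfies $|f-f_i|\le h$ everywhere for some $i$.*

*Proof.* Put $K_\delta:=\{g\in W-W:\|g\|_{L_1(\mu)}\le\delta\}$. We have $\epsilon_k(K_\delta)\le\delta$ and $\epsilon_{2k}(K_\delta)\le4\epsilon_k(W)$. By dominated convergence,
$$\sum_{k\ge1}\epsilon_k(K_\delta)\to0\quad\text{as }\delta\to0.\tag{3.1}$$
Let $h:=\sup\{|f-g|:f,g\in W_*,\ f-g\in K_\delta\}$. Lemma 3.1 gives $\int hd\mu\le\eta$ for small $\delta$.

A finite $\delta$-net of $W_*$ has the required property for all $f\in W_*$. Any $f\in W$ is a pointwise limit of a sequence from $W_*$. Along a subsequence the index $i$ is constant, so the property holds for $f$ as well. □

*Proof of Theorem 1.3.* Finiteness of $\sigma_n$ implies $\sum_k\epsilon_k<\infty$. Apply Lemma 3.2 with $\eta=\sigma_n$, and let $Q$ be the convex hull of the $f_i$.

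Outside a $\mu$-null set $X'$, all functions of zero norm in the span of $Q$ vanish. We set $w_n=\infty$ on $X'$, so we may assume that $\nu(X')=0$. Take $A$ from Corollary 2.1, and put
$$w(x):=\frac1{|A|}\int_A|\xi(x)|\,d\xi,\qquad x\notin X'.$$
Then $\int wd\mu\le5\sigma_n$.

By Borell's lemma [MS, Appendix III], the $L_q$ norm of a linear functional with respect to the uniform distribution on a convex body is at most $Cq$ times its $L_1$ norm. We apply this to the functionals $\xi\mapsto\xi(x)$. With Jensen's inequality and Tonelli's theorem we obtain
$$\frac1{|A|}\int_A\|\xi\|_{L_q(\nu)}d\xi\le Cq\|w\|_{L_q(\nu)}.$$
By (2.4),
$$\varphi_{3n}(W,L_q(\nu))\le\varphi_{3n}(Q,L_q(\nu))+2\|h\|_{L_q(\nu)}\le C'q\|w+h\|_{L_q(\nu)}.$$
Take $w_n:=C'(w+h)$ outside $X'$. □

For brackets we need Pisier's theorem on regular ellipsoids [P, Ch. 7]. It states that for $\alpha>1/2$ and a symmetric convex body $K\subset\mathbb R^d$, there is a centered ellipsoid $G$ with the following property. For every $k\ge0$, each of $K,G$ is covered by $2^k$ translates of the other, dilated by $C(\alpha)(d/(k+1))^\alpha$.

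**Lemma 3.3.** *Let $K$ be a compact symmetric convex subset of a Euclidean space $H$ with $\dim H\le2d$, and let $\alpha>1/2$. There is a subspace $H'$ with $\dim H'\le d$ such that the orthogonal projection $\Pi$ onto its complement satisfies*
$$\epsilon_k(\Pi K,H)\le C(\alpha)\Big(\frac d{k+1}\Big)^\alpha\epsilon_d(K,H),\qquad k\ge0.$$

*Proof.* If the span of $K$ has dimension at most $d$, take it as $H'$. Otherwise take Pisier's ellipsoid $G$ in this span, with semiaxes $e_1\ge e_2\ge\dots$.

Cover $G$ by $2^d$ translates of $CK$, and each of these by $2^d$ balls of radius $C\epsilon_d(K,H)$. Let $H'$ be spanned by the $d$ longest axes. Projecting onto $H'$ and comparing volumes gives $e_d\le C\epsilon_d(K,H)$. Thus $\Pi G$ lies in a ball of that radius. Now apply $\Pi$ to the coverings of $K$ by dilates of $G$. □

*Proof of Theorem 1.4.* Fix $n$ and put $s:=(1+r)/2$. Apply Lemma 3.2 with $\eta=Dn^{-r}$, and let $Q$ be the convex hull of the $f_i$. With the weights from Theorem 1.3, define
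$$w:=Dn^{-r}+\sum_{j\ge0}2^{js}w_{2^jn},\qquad I:=\int w\,d\mu\le CDn^{-r},\qquad d\nu:=I^{-1}w\,d\mu.$$
Put $K:=(Q-Q)/w$ and $d_j:=6n2^j$. Theorem 1.3, applied to the measure $w^{-2}d\nu$, gives
$$\epsilon_{d_j}(K,L_2(\nu))\le C2^{-js},\qquad j\ge0.\tag{3.2}$$
In particular $K\subset L_2(\nu)$, since a segment of infinite length has no finite net. We discard a null set so that $w$ is finite and $L_2(\nu)$ is a norm on the space of functions $H:=\operatorname{span}K$. On the discarded set all brackets will be $[-\infty,\infty]$.

Choose $J$ with $\dim H\le d_J$. Apply Lemma 3.3 successively with $d=d_{J-1},\dots,d_0$, each time replacing $H$ by $H'$ and $K$ by its projection onto $H'$. Orthogonal projections preserve (3.2). We obtain an orthogonal decomposition
$$H=H_*\oplus H_0\oplus\dots\oplus H_{J-1},\qquad\dim H_*\le d_0,\quad\dim H_j\le2d_j,$$
whose projections satisfy
$$\epsilon_{d_0}(\Pi_*K)\le C,\qquad\epsilon_k(\Pi_jK)\le C\Big(\frac{d_j}{k+1}\Big)^\alpha2^{-js}.$$

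Since $s>1$, we can fix $\alpha>1/2$ and $\tau>0$ with $\kappa:=s-\alpha(1+\tau)>1/2$. For the $j$th component use $k_j:=\lfloor d_02^{-\tau j}\rfloor$. The corresponding net has radius at most $C2^{-\kappa j}$, and $d_0+\sum_jk_j\le Cn$.

Let $v_j^2$ be the sum of the squares of an orthonormal basis of $H_j$. Then $|g|\le v_j\|g\|_{L_2(\nu)}$ for $g\in H_j$, and $\int v_jd\nu\le(2d_j)^{1/2}$. Define $v_*$ in the same way. Adding the nets, we get $2^{Cn}$ functions $g'$ such that each $g\in K$ satisfies, for one of them,
$$|g-g'|\le v:=C\Big(v_*+\sum_j2^{-\kappa j}v_j\Big),\qquad\int v\,d\nu\le C\sqrt n.$$

Since $Q\subset f_1+wK$, the brackets with endpoints $f_1+wg'\pm(wv+h)$ cover $W$. Their width is at most $CDn^{1/2-r}$. Rescaling $n$ completes the proof. □

## 4. Limit theorems and empirical risk minimization

**Lemma 4.1.** *Assume (1.3), and let $\sigma_n:=\sigma_n(W,\|\cdot\|)<\infty$. Let $F$ be a countable family of functions $h=\ell(f,\cdot)-\ell(g,\cdot)$, $f,g\in W$, each with $\rho h^2\le v$. Then*
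$$E\sup_{h\in F}|(\rho_m-\rho)h|\le C\Big(\sqrt{\frac{n(v+M\sigma_n)}m}+\frac{Mn}m\Big).$$

*Proof.* Put $n_j:=2^jn$ and $\epsilon_k:=\epsilon_k(W,\|\cdot\|)$. Let $J\ge0$ be the least integer for which $N:=n_J$ satisfies $MN^2\ge mn\sigma_n$. By (1.2) and the minimality of $J$,
$$\sigma_N+\frac{MN}m\le C\Big(\sqrt{\frac{Mn\sigma_n}m}+\frac{Mn}m\Big).\tag{4.1}$$

By (1.3), $F$ has a $5\epsilon_{n_j}$-net $F_j\subset F$ in $L_1(\rho)$ with at most $2^{2n_j}$ elements. Let $h_j\in F_j$ be nearest to $h$, and write
$$h=h_0+\sum_{j=1}^J(h_j-h_{j-1})+(h-h_J).$$
There are at most $2^{3n_j}$ functions $h_j-h_{j-1}$. They are bounded by $2M$ and have second moments at most $20M\epsilon_{n_{j-1}}$. Applying (1.5) at each level and summing, we get
$$E\sup_F|(\rho_m-\rho)h_J|\le C\Big(\sqrt{\frac{nv}m}+\sqrt{\frac{Mn\sigma_n}m}+\frac{MN}m\Big).\tag{4.2}$$

It remains to treat $G:=\{|h-h_J|:h\in F\}$. Its elements take values in $[0,2M]$ and have means at most $5\sigma_N$. Let $p_{\mathbf z}:=\frac1m\sum_ip_{z_i}$. Approximate $f$ and $g$ in the seminorm $p_{\mathbf z}$, and allow all choices of $h_J\in F_J$. This gives
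$$\epsilon_{8N}(G,L_1(\rho_m))\le4\epsilon_{3N}(W,p_{\mathbf z}).$$
By Theorem 1.2 the right side has expectation at most $80\sigma_N$.

Put $R:=E\sup_G\rho_mg$, and let $s_i$ be independent random signs. We symmetrize and then, for fixed $\mathbf z$, replace $G$ by its net in $L_1(\rho_m)$. On the net we use the subgaussian maximal inequality and the bound $\rho_mg^2\le2M\rho_mg$. The result is
$$R\le5\sigma_N+2E\sup_G\Big|\frac1m\sum_is_ig(z_i)\Big|\le C\sigma_N+C\sqrt{\frac{MNR}m}.$$
Hence $R\le C(\sigma_N+MN/m)$. Finally,
$$E\sup_F|(\rho_m-\rho)(h-h_J)|\le R+5\sigma_N.$$
Combine this with (4.1) and (4.2). □

*Proof of Theorem 1.5.* (a) By Lemma 3.2, $W$ is covered by finitely many brackets of any prescribed width. The strong law of large numbers for their endpoints gives the claim.

In (b) and (c) the class is totally bounded in $L_2(\mu)$. By the asymptotic equicontinuity criterion [VW, §2.1], it suffices to prove that
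$$\lim_{\delta\to0}\limsup_{m\to\infty}\Omega_m(\delta)=0,\qquad\Omega_m(\delta):=E\sup_{\substack{f,g\in W\\ \|f-g\|_{L_2(\mu)}<\delta}}\sqrt m\,|(\mu_m-\mu)(f-g)|.$$
In a totally bounded class, pointwise convergence of a sequence implies convergence in norm. So the supremum may be taken over $W_*$.

(b) Apply Lemma 4.1 with $\ell(f,x)=f(x)$, $p_x(f)=|f(x)|$ and $n=2^i$. It gives
$$\limsup_m\Omega_m(\delta)\le C2^{i/2}\delta+CM^{1/2}\sum_{j\ge i}\big(2^j\epsilon_{2^j}(W,L_1(\mu))\big)^{1/2}.$$
The series converges by the hypothesis and Cauchy's condensation test. Let $\delta\to0$ and then $i\to\infty$.

(c) The linear map $f\mapsto\sqrt m(\mu_m-\mu)f$ is a contraction from $L_2(\mu)$ to $L_1(\mu^m)$. Apply Lemma 3.1 on $(X^m,\mu^m)$ to the image of $K_\delta:=\{g\in W-W:\|g\|_{L_2(\mu)}\le\delta\}$. We obtain
$$\Omega_m(\delta)\le4\sum_{k\geq1}\epsilon_k(K_\delta,L_2(\mu)).$$
The right side tends to zero as in (3.1). □

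*Proof of Theorem 1.6.* The excess error never exceeds $M$, so we may assume that $\eta\le M$. For $t\in[\eta,M]$ put
$$\Phi(t):=\sup\big\{|(\rho_m-\rho)(\ell(f,\cdot)-\ell(f_W,\cdot))|:\ f\in W,\ \mathcal E(f)-\mathcal E(f_W)<2t\big\}.$$
By (1.3) and bounded convergence, the supremum may be taken over $W_*$.

Apply Lemma 4.1 with $v=B(2t)^\beta$ and $n=\lceil t^{-\beta/r}\rceil$. Since $\sigma_n\le Ct^\beta$ and $n\le Ct^{-\beta/r}$, we get
$$E\Phi(t)\le C\Big(\sqrt{t^{\beta-\beta/r}/m}+t^{-\beta/r}/m\Big).$$
This is at most $t/4$ when $mt^{2-\beta+\beta/r}$ is large enough, which the choice of $C_0$ ensures. By (1.6) with $u=t/2$,
$$\rho^m\{\Phi(t)\ge t\}\le\exp(-c_1mt^{2-\beta}),\qquad c_1=c_1(M,B,\beta).$$

Suppose that the excess error of $f_{\mathbf z}$ is at least $\eta$. It then lies in $[t,2t)$ for some $t=2^i\eta\le M$, $i\ge0$. Since $\mathcal E_{\mathbf z}(f_{\mathbf z})\le\mathcal E_{\mathbf z}(f_W)$, we have $\Phi(t)\ge t$. The probability in question is therefore at most
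$$\sum_{i\ge0}\exp(-c_12^im\eta^{2-\beta})\le\exp(-c_1m\eta^{2-\beta}/2).$$
The last step uses that $m\eta^{2-\beta}$ is large when $C_0$ is large. □

## 5. Some examples

We prove Theorem 1.7. Constants may depend on the regular sequence $(a_n)$. All the entropy bounds come from one standard estimate.

**Lemma 5.1.** *For $j\ge0$, let $W_j\ni0$ lie in a subspace of dimension at most $2^{j+1}$ of a normed space, and suppose that*
$$\epsilon_k(W_j)\le C_1a_{2^j}\Big(\frac{2^j}{k+1}\Big)^{3/4},\qquad0\le k<2^j.\tag{5.1}$$
*Then any set $W$ of finite sums $\sum_jf_j$, $f_j\in W_j$, satisfies $\epsilon_n(W)\le Ca_n$ for $n\geq1$, where $C$ depends only on $C_1$ and $(a_n)$.*

Condition (5.1) holds, in particular, if all elements of $W_j$ have norm at most $C_1a_{2^j}$.

*Proof.* Fix $i\ge0$. For $j>i$ use (5.1) with $k_j=\lfloor2^{i-(j-i)/4}\rfloor$, taking the center $0$ when $k_j=0$. Since $a_{2^j}\le2^{i-j}a_{2^i}$, the radius is at most $Ca_{2^i}2^{-(j-i)/16}$.

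For $j\le i$ start from (5.1) with $k=2^j-1$. Refine each ball to radius $2^{j-i}a_{2^i}$ by the volumetric estimate. By regularity, the logarithm of the size of this net is at most $C2^j(i-j+1)$.

Adding the nets gives at most $2^{C2^i}$ balls of radius $Ca_{2^i}$ that cover $W$. By regularity this proves the claim for $n\ge C$. For smaller $n$, (5.1) with $k=0$ shows that $W$ has radius at most $Ca_1$. □

In Examples 1, 3 and 4 the constant in the entropy bound is removed by scaling $W$. We write $b_j:=2^ja_{2^j}$.

**Example 1.** Let $a_k=k^{-1}(\log(k+1))^{-\gamma}$, $J=\lceil\log_2n\rceil$ and $m=3n$. Let $X$ be a disjoint union of sets $X_j$ with $\#X_j=2^j$, $3J\le j<4J$. Give each $X_j$ mass $1/J$, spread uniformly. Put
$$W:=\Big\{f:\sum_{x\in X_j}|f(x)|\le J^{1-\gamma}\text{ for all }j\Big\}.$$
The part of $f$ on $X_j$ has $L_1(\mu)$ norm at most $J^{-\gamma}2^{-j}\le Ca_{2^j}$, so Lemma 5.1 applies.

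For large $n$, with probability at least $1/2$, the $m$ sample points are distinct and each $X_j$ contains at most $2m/J$ of them. The restriction of $W$ to the sample then contains the cube $[-\tau,\tau]^m$ with $\tau=J^{2-\gamma}/(2m)$. A ball of radius $\epsilon$ in $L_1(\mu_m)$ has volume $(2m\epsilon)^m/m!\le(2e\epsilon)^m$. Hence $\epsilon_m(W,L_1(\mu_m))\ge\tau/(2e)$, which proves (i).

**Example 2.** Let $\mu$ be the standard Gaussian measure on $\mathbb R^{\mathbb N}$. Let $W$ consist of the finite sums $\sum c_ix_i$ with $\sum i^{2r}c_i^2\le1$. Lemma 5.1, applied to dyadic blocks of coordinates, gives $\epsilon_n(W,L_1(\mu))\ll n^{-r}$.

The coefficient vectors of $W$ include the Euclidean ball of radius $n^{-r}$ in $\mathbb R^n$. If $2^n$ brackets cover $W$, one of them cuts from this ball a convex set $Q$ whose volume is at least that of a ball of radius $n^{-r}/2$. By Urysohn's inequality [P, Ch. 1], balls minimize the mean width at a given volume. So this bracket has width at least
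$$\int\sup_{c,c'\in Q}\langle c-c',x\rangle\,d\mu\gg n^{1/2-r}.$$
This proves (ii).

**Example 3.** This example uses $\ell_1$ balls at many scales, like the Sobolev examples in [NW, §2.3]. Let $\sum a_n=\infty$, so that $\sum b_j=\infty$. Give $X=\prod_{j\ge0}\{1,\dots,2^j\}$ the uniform product measure. Let $W$ consist of the finite sums
$$f(x)=\sum_jb_jg_j(x_j),\qquad\|g_j\|_{\ell_1}\le1,$$
that are bounded by $1$ in absolute value.

By Schütt's theorem [Sc], for $0\le k<N$ the $k$th entropy number of the unit ball of $\ell_1^N$ in $\ell_2^N$ is at most
$$C\Big(\frac{\log(2N/(k+1))}{k+1}\Big)^{1/2}\le CN^{1/4}(k+1)^{-3/4}.$$
This gives (5.1) in $L_2(\mu)$, and so $\epsilon_n(W,L_2(\mu))\le Ca_n$.

Given points $x^1,\dots,x^m$ and any $j_0$, choose finitely many $t_j\in[0,1]$, $j\ge j_0$, with $\sum b_jt_j=m$. Take $g_j=(t_j/m)\mathbf 1_{\{x_j^1,\dots,x_j^m\}}$. The resulting $f$ belongs to $W$, equals $1$ at every $x^i$, and has $\mu f\le m2^{-j_0}$. Thus $\sup_W(\mu_m-\mu)f\ge1$ for every sample, which proves (iii).

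**Example 4.** Let $X$ be a disjoint union of sets $X_j$ with $\#X_j=2^j$, $j\ge0$. Give $X_j$ mass proportional to $a_{2^j}$, spread uniformly. Let $W$ consist of all functions bounded by $1$. Lemma 5.1 gives $\epsilon_n(W,L_1(\mu))\le Ca_n$.

By the Borisov–Durst theorem [D, §7.3], the indicators of all subsets of a countable set form a Donsker class only if $\sum_x\mu(\{x\})^{1/2}<\infty$. Here this sum is a multiple of $\sum_jb_j^{1/2}$, which diverges under the hypothesis of (iv). This proves (iv).

**Example 5.** Let $\sum a_n=\infty$ and fix $m$. Choose a finite set $I$ of positive integers and numbers $\lambda_j\ge0$ such that
$$\sum_{j\in I}\lambda_j=1,\qquad m\lambda_j\le b_j,\qquad(m+1)^2\sum_{j\in I}2^{-j}\le\tfrac12.$$
Let $\mathbb F_j$ be the field with $2^j$ elements. Put $X=\prod_{j\in I}\mathbb F_j^2$, with points $x=(u_j,v_j)_j$. On each field let $\psi(0)=1$, $\psi(1)=-1$, and $\psi=0$ elsewhere. For a tuple $P=(P_j)$ of polynomials of degree at most $m$ over these fields, define
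$$f_P(x):=\sum_{j\in I}\lambda_j\psi(v_j-P_j(u_j)).$$
Let $W$ be the convex hull of all the $f_P$.

Under $\rho_P$, let $y\in\{-1,1\}$ and the $u_j$ be independent and uniform, and let $v_j=P_j(u_j)+\mathbf 1_{\{y=-1\}}$. Then $f_P(x)=y$ almost surely, so the minimal error over $W$ is zero.

Consider the $j$th term of $f_{P'}$ under $\rho_P$. If $P'_j-P_j$ is constant, this term equals $0$ or $\pm\lambda_jf_P$. Otherwise it is a function of $(u_j,y)$ that vanishes unless $(P_j'-P_j)(u_j)\in\{0,1\}$. This happens for at most $2m$ values of $u_j$, so the term has $L_1$ norm at most $2m\lambda_j2^{-j}\le2a_{2^j}$.

Let $W_0=[-1,1]f_P$. For $j\in I$, let $W_j$ be the $L_1$ ball of radius $2a_{2^j}$ in the space of functions of $(u_j,y)$. The convex set $W_0+\sum_{j\in I}W_j$ contains $W$. Lemma 5.1 gives $\epsilon_n(W,L_1((\rho_P)_X))\le Ca_n$, with $C$ independent of $m$ and $P$.

Now choose $P$ uniformly at random, and draw $m$ training points and one test point from $\rho_P$. With probability at least $1/2$, for each $j$ the $m+1$ values of $u_j$ are distinct. Conditionally on such values, the corresponding values of the $P_j$ are independent and uniform. The test label is then a uniform sign, independent of the training data and of the test input. Every estimator has conditional mean square error at least $1$ on this event. The average of $E\,\mathcal E(f_{\mathbf z})$ over $P$ is therefore at least $1/2$, which proves (v). □

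## References

[BDKT] A. Bhaskara, D. Dadush, R. Krishnaswamy and K. Talwar, *Unconditional differentially private mechanisms for linear queries*, Proc. 44th ACM STOC (2012).

[BI] G. Benedek and A. Itai, *Learnability with respect to fixed distributions*, Theoret. Comput. Sci. **86** (1991), 377–389.

[Bo] O. Bousquet, *A Bennett concentration inequality and its application to suprema of empirical processes*, C. R. Math. Acad. Sci. Paris **334** (2002), 495–500.

[CS] F. Cucker and S. Smale, *On the mathematical foundations of learning*, Bull. Amer. Math. Soc. **39** (2002), 1–49.

[CT] B. Carl and H. Triebel, *Inequalities between eigenvalues, entropy numbers, and related quantities of compact operators in Banach spaces*, Math. Ann. **251** (1980), 129–133.

[D] R.M. Dudley, *Uniform Central Limit Theorems*, Cambridge University Press, 1999.

[DKRZ] R.M. Dudley, S. Kulkarni, T. Richardson and O. Zeitouni, *A metric entropy bound is not sufficient for learnability*, IEEE Trans. Inform. Theory **40** (1994), 883–885.

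[GZ] E. Giné and J. Zinn, *Some limit theorems for empirical processes*, Ann. Probab. **12** (1984), 929–989.

[HT] M. Hardt and K. Talwar, *On the geometry of differential privacy*, Proc. 42nd ACM STOC (2010).

[KU] D. Krieg and M. Ullrich, *Approximation of functions: optimal sampling and complexity*, arXiv:2602.02066 (2026).

[MN] P. Massart and É. Nédélec, *Risk bounds for statistical learning*, Ann. Statist. **34** (2006), 2326–2366.

[MS] V. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Math. **1200**, Springer, 1986.

[NW] E. Novak and H. Woźniakowski, *On the power of function values for the approximation problem in various settings*, Surv. Approx. Theory **6** (2011), 1–23.

[P] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

[RST] A. Rakhlin, K. Sridharan and A.B. Tsybakov, *Empirical entropy, minimax regret and minimax risk*, Bernoulli **23** (2017), 789–824.

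[Sc] C. Schütt, *Entropy numbers of diagonal operators between symmetric Banach spaces*, J. Approx. Theory **40** (1984), 121–128.

[St] I. Steinwart, *Oracle inequalities for support vector machines that are based on random entropy numbers*, J. Complexity **25** (2009), 437–454.

[T] V.N. Temlyakov, *Approximation in learning theory*, IMI Preprint 2005:05, University of South Carolina.

[VW] A. van der Vaart and J. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.
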